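# The Threshold and Timing of Delayed Loss Spikes in Batch-Normalized Linear Regression without Whitening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Fang, Zheng and Zou (2026) studied how batch normalization delays instability in whitened linear regression. Their stability and instability thresholds differ by a factor of four, and they bound the delay only from above. We find the sharp threshold and the spike time for every data covariance. Both depend on one dimensionless learning rate $\kappa$. Let the learning rate $\eta_\alpha$ of the normalization scale tend to zero, and start from a small scale and any direction positively correlated with the target. If $\kappa<2$, the loss never increases. If $\kappa>2$, then outside an exponentially small set of initializations the loss descends for $(T(\kappa)+o(1))/\eta_\alpha$ iterations and then spikes, where $T(\kappa)$ is explicit. The spike has height bounded below and width bounded above, and training then converges to the optimum. For fixed $\eta_\alpha$ and initial misalignment $\delta\to0$, the threshold is again $2$, and the spike time is $\log(1/\delta)/\log(\kappa-1)+O(1)$.

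**Keywords:** loss spikes, batch normalization, linear regression, bifurcation delay

## 1 Introduction

Training losses sometimes jump after a long period of steady progress (Chowdhery et al., 2023). Gao et al. (2026) proposed a mechanism that is already present in a batch-normalized linear model. The trainable scale grows, this raises the effective learning rate of the weight direction, and eventually the direction loses stability.

Their main theorem treats least squares with whitened data. Write $\kappa=\eta\|\hat w\|^2/\|w_0\|^2$, where $\hat w$ is the least-squares solution. The theorem excludes directional instability for $\kappa<2$. For $\kappa>8$, under further conditions, it bounds the waiting time from above. It gives no lower bound on the delay or on the increase in the loss, and the authors leave unwhitened data as an open problem.

Whitening matters because it reduces the direction to a single angle. Without it, the direction has many modes, which contract at different rates and are coupled by quadratic terms. The mode that eventually becomes unstable is the one that contracts fastest at first. The forcing it receives from slower modes can be exponentially larger than its linear prediction. We prove that this forcing cancels so accurately that it does not change the leading-order spike time.

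Our contributions, all for arbitrary covariance, are the following.

- **Threshold and delay from a general direction.** As $\eta_\alpha\to0$, the threshold is exactly $2$, and we determine the delay including its leading constant (Theorem 2).
- **Threshold and delay near alignment.** For each fixed $\eta_\alpha\in(0,1)$, the threshold is again $2$, and we determine the spike time up to $O(1)$ iterations (Theorem 3).
- **A spike in the loss itself.** The loss rises and falls by a fixed amount within a bounded number of iterations, and then converges to its minimum (Theorem 4).

**Scope and limitations.** The results concern square loss and full-batch gradient descent in exact arithmetic. They are asymptotic, with the dataset fixed, and they do not cover $\kappa=2$. The constants for height and width are not optimized. For unwhitened data, recovery after the spike is proved only when $\eta_\alpha$ is below a constant.

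## 2 Related Work

**Theoretical studies on normalization.** Arora et al. (2019) analyzed how the growth of the weight norm tunes the learning rate. Cai et al. (2019) proved that batch-normalized least squares converges to a stationary point for every weight learning rate. They also showed that the deflated covariance $\Sigma_*$, defined below, controls local stability. Thus the linear stability boundary is known, and our subject is the transient that follows its crossing. The monotonicity of $\langle w_t,\hat w\rangle$, which we use for recovery, appears in Cao et al. (2023) and Gao et al. (2026).

The closest results are Theorems 2 and 3 of Gao et al., and one point about their hypotheses affects the comparison. Let $k$ be their initial ratio $\alpha/\rho$. Their conditions $\rho^\perp/\rho\le1/\sqrt3$ and $8<\kappa\le\|\hat w\|^2/(\alpha\rho)$ force $k<1/6$. Their further condition $\kappa\le3\eta_\alpha/(16e^2(1-k))$ then fails, so the onset window as printed is empty. Before its last simplifications, their proof uses a weaker condition that does hold close to alignment. We compare with that version.

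**Edge of Stability and loss spikes.** Related instabilities include the catapult (Lewkowycz et al., 2020) and the Edge of Stability (Cohen et al., 2021; Damian et al., 2023). Normalization combined with weight decay also produces spikes (Lobacheva et al., 2021; Li et al., 2026). Our model has no weight decay.

**Bifurcation delay.** Our formula for $T(\kappa)$ is an entry–exit relation: it balances accumulated contraction against accumulated expansion. This principle, and the use of level curves in complex time, come from the theory of delayed bifurcations (Neishtadt, 1987; Baesens, 1991; Fruchard and Schäfke, 2003). Itin (2026) applies the relation to optimizers under rising sharpness. When several modes cross, the one-mode relation can fail (Kaklamanos et al., 2022), so it requires proof here. Our summation kernel is of the classical Abel–Plana type, and the $\bar\partial$ correction is a standard device. The parts specific to this problem are Lemmas 9 and 11, which handle all modes together, including multipliers that pass through zero.

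## 3 Problem Setup

**Dataset.** For samples $(x_i,y_i)$ with $y_i=\pm1$, let $\Sigma$ be the average of $x_ix_i^\top$ and $\mu$ the average of $y_ix_i$. We work in the span of the data, so $\Sigma$ is positive definite. We assume that this span has dimension $d\ge2$ and that $\mu\neq0$. With $\|w\|_\Sigma^2=w^\top\Sigma w$, put
$$
\hat w=\Sigma^{-1}\mu,\qquad \mathbf e=\hat w/\|\hat w\|,\qquad N=\|\hat w\|_\Sigma,\qquad \Sigma_*=\Sigma-\mu\mu^\top/N^2 .
$$
By Cauchy–Schwarz, $\Sigma_*$ is positive semidefinite with kernel $\mathbb R\mathbf e$. Let $\lambda_*$ be its largest eigenvalue, and let $B=\Sigma_*/\lambda_*$. On $\mathbf e^\perp$ we use an orthonormal eigenbasis of $B$, with eigenvalues $1=b_1\ge\dots\ge b_{d-1}>0$.

**Linear model and risk.** The prediction is $\alpha\langle x,w\rangle/\|w\|_\Sigma$. The risk $\mathcal R(w,\alpha)$ is half the mean squared error, and $\mathcal R^*$ is its minimum.

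**Gradient descent.** Fix $\eta>0$ and abbreviate $\beta=\eta_\alpha\in(0,1)$. The iteration is
$$
w_{t+1}=w_t-\eta\nabla_w\mathcal R_t,\qquad \alpha_{t+1}=\alpha_t-\beta\,\partial_\alpha\mathcal R_t .
$$
We use the dimensionless quantities
$$
q_t=q(w_t)=\frac{\mu^\top w_t}{N\|w_t\|_\Sigma},\qquad a_t=\frac{\alpha_t}{N},\qquad \kappa_t=\frac{\eta\lambda_*\|\hat w\|^2}{\|w_t\|^2},\qquad h_t=\kappa_ta_t .
$$
Here $q_t$ is the $\Sigma$-cosine between $w_t$ and $\hat w$, and $h_t$ is the effective learning rate. For whitened data, $\lambda_*=1$.

## 4 Main Results

Let $\theta_t$ be the Euclidean angle between $w_t$ and $\hat w$. Its tangent is the ratio $\rho_t^\perp/\rho_t$ of Gao et al. As they do, we call a period of increasing $\theta_t$ a *rising edge*.

**Lemma 1 (Decomposition of the risk).** For every covariance,
$$
\mathcal R_t-\mathcal R^*=\tfrac12N^2\left[(1-a_t)^2+2a_t(1-q_t)\right].
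$$

### 4.1 General Initial Direction

For $\kappa>2$, define $T=T(\kappa)>0$ by
$$
\int_0^T\log\left|1-\kappa(1-e^{-s})\right|\,ds=0. \tag{1}
$$
The integrand is negative for $0<s<\log\frac{\kappa}{\kappa-2}$, and positive and increasing afterwards. Hence $T$ exists and is unique.

Fix $\kappa>0$ and any $\underline q\in(0,1)$. Consider the initializations
$$
\mathcal I_\beta=\left\{(w_0,\alpha_0):\ q_0\ge\underline q,\quad |\kappa_0-\kappa|\le\sqrt\beta,\quad 0\le a_0\le\sqrt\beta\right\}.
$$

**Theorem 2 (Sharp threshold and exact delay).**

1. **No rising edge.** Let $\kappa<2$. For all small $\beta$ and every initialization in $\mathcal I_\beta$, both $\theta_t$ and $\mathcal R_t$ are non-increasing for all $t$.
2. **Delayed onset.** Let $\kappa>2$. There is $r>0$, and for every $\epsilon\in(0,T/2)$ there is $c_\epsilon>0$, such that the following hold for all small $\beta$.
   - (a) For every initialization in $\mathcal I_\beta$, the risk is non-increasing while $\beta t\le T-\epsilon$. Moreover, $\theta_t\le e^{-c_\epsilon/\beta}$ for $\epsilon\le\beta t\le T-\epsilon$.
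   - (b) Outside a subset of $\mathcal I_\beta$ of relative volume at most $e^{-c_\epsilon/\beta}$, there is a time $t_*$ with
$$
|\beta t_*-T|\le\epsilon\qquad\text{and}\qquad\tan\theta_{t_*}>r .
$$

Three features are worth noting.

- The threshold and the leading-order delay depend on the data only through $\kappa$. The smaller eigenvalues do not affect them.
- No initial near-alignment is needed, since $\underline q$ may be arbitrarily small.
- Some exceptional set is unavoidable, because an orbit with $w_0$ parallel to $\hat w$ stays aligned.

### 4.2 Nearly Aligned Initial Direction

Now fix $\beta\in(0,1)$, $\kappa_0=\kappa$, $a_0\in[0,1)$ and a unit vector $u\perp\mathbf e$. Let $w_0$ be a positive multiple of $\mathbf e+\delta u$, and put $\bar a_t=1-(1-a_0)(1-\beta)^t$.

**Theorem 3 (Sharp threshold and spike time at fixed $\eta_\alpha$).** The following hold for all small $\delta>0$.

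1. **No rising edge.** If $\kappa<2$, then $\theta_t$ and $\mathcal R_t$ are non-increasing for all $t$.
2. **Delayed spike.** Suppose that $\kappa>2$, that $\kappa\bar a_t\ne1$ for all $t$, and that $u$ has a nonzero component in the top eigenspace of $B$. Then $\theta_t$ increases from a time $t_1$ independent of $\delta$ up to a time
$$
t_*=\frac{\log(1/\delta)}{\log(\kappa-1)}+O(1),
$$
at which $\tan\theta_{t_*}>r$ and $\mathcal R_{t_*}-\mathcal R^*\ge H$. The constants $r,H>0$ depend only on the data and $\kappa$. In contrast, $\mathcal R_{\lfloor t_*/2\rfloor}\to\mathcal R^*$ as $\delta\to0$.

In this regime, and for whitened data, Gao et al. bound the start of the rising edge by $O(\log(1/\delta))$ and its length by $O(\delta^{-4})$. Theorems 3 and 4 show that it starts after $O(1)$ steps and lasts $\log(1/\delta)/\log(\kappa-1)+O(1)$ steps.

### 4.3 Self-Stabilization

**Theorem 4 (Spike and recovery).** There are $H,M,C,\beta_0>0$, depending only on the data, $\kappa$ and $\underline q$, with the following property. Take an orbit from Theorem 2(2b) with $\beta$ small. Alternatively, take an orbit from Theorem 3(2) with $\delta$ small and either $\beta\le\beta_0$ or $\Sigma=I$. Then there are times $t_*-M\le t_-<t_*<t_+\le t_*+M$ such that
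$$
\mathcal R_{t_*}\ge\max(\mathcal R_{t_-},\mathcal R_{t_+})+H .
$$
Moreover, $\sum_{t\ge t_*}\theta_t^2\le C$ and $\mathcal R_t\to\mathcal R^*$.

## 5 Proof Overview

Positive constants $c,C$ may depend on the data, $\eta$, $\kappa$ and $\underline q$, and $\asymp$ means equality up to such constants. We always have $\kappa_0\le\kappa+1$ and $a_0\in[0,1]$. When $\theta_t<\pi/2$, set
$$
v_t=w_t/\langle w_t,\mathbf e\rangle-\mathbf e\in\mathbf e^\perp,\qquad\text{so that }\|v_t\|=\tan\theta_t .
$$

### 5.1 Directional Dynamics

**Lemma 5 (The dynamics).** We have $w_{t+1}=w_t+h_t\|w_t\|g_t$, where $g_t\perp w_t$ and
$$
\|g_t\|^2\asymp\langle g_t,\mathbf e\rangle\asymp1-q_t^2\asymp\sin^2\theta_t. \tag{2}
$$
Also $\kappa_{t+1}=\kappa_t/(1+h_t^2\|g_t\|^2)$ and $a_{t+1}=a_t+\beta(q_t-a_t)$. In particular, $\kappa_t\le\kappa_0$ and $|a_t|\le1$. Near $v=0$,
$$
\begin{aligned}
v_{t+1}&=(I-h_tB)v_t+O(|h_t|\,\|v_t\|^2),\\
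\kappa_{t+1}&=\kappa_t+O(\|v_t\|^2),\\
1-a_{t+1}&=(1-\beta)(1-a_t)+O(\beta\|v_t\|^2).
\end{aligned}\tag{3}
$$
The remainders are holomorphic in $(v_t,\kappa_t,a_t)$ for small complex $v_t$ and bounded $(\kappa_t,a_t)$, with bounds uniform in $\beta$.

**Lemma 6 (Directional convergence and divergence).**

1. There is $h_{\rm s}>0$, and for each $\bar h<2$ there is $\bar\theta>0$, with the following property. Suppose that either $0\le h_t\le h_{\rm s}$ and $q_t\ge\underline q$, or $0\le h_t\le\bar h$ and $\theta_t\le\bar\theta$. Then
$$
\theta_{t+1}\le\theta_t,\qquad 1-q_{t+1}\le(1-ch_t)(1-q_t),\qquad\mathcal R_{t+1}\le\mathcal R_t .
$$
In the second case $c$ also depends on $\bar h$.
2. For each $\xi\in(0,1]$ there is $r>0$ with the following property. Suppose that $a_s\ge0$ and
$$
0<\|v_s\|\le r,\qquad\|v_{s+1}\|\ge(1+3\xi)\|v_s\|,\qquad\min\left\{1-a_s,\ \beta\log\tfrac1{\|v_s\|}\right\}\le r .
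$$
Then $\|v_{t+1}\|\ge(1+\xi)\|v_t\|$ and $h_t>2$ for all $t\ge s$ before $\|v_t\|$ first exceeds $r$.

### 5.2 The Delayed Spike

Define $n$ by $e^{-1/n}=1-\beta$. Then $\beta n\le1$, and $\beta n\to1$ as $\beta\to0$.

**Step 1: alignment.** While the scale is small, Lemma 6 aligns the direction and the weight norm barely changes. After a small multiple of $n$ steps, $v_t$ is exponentially small.

**Step 2: the long delay.** Restart the clock, and define
$$
\bar a(z)=1-(1-a_0)e^{-z/n},\qquad m_j(z)=1-b_j\kappa_0\bar a(z),\qquad P_j(t)=\prod_{s=0}^{t-1}m_j(s).
$$
Linear theory predicts that mode $j$ is multiplied by $P_j(t)$. Bounding the nonlinear terms by their absolute values can lose a factor $e^{cn}$ against this prediction. The next result removes that loss.

**Proposition 7 (Linearization up to the exit time).** Let $\kappa>2$, $0\le a^\circ<1/\kappa$ and $\gamma>0$. Define $T_0>0$ by
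$$
\int_0^{T_0}\log\left|1-\kappa+\kappa(1-a^\circ)e^{-s}\right|\,ds=0 .
$$
Suppose that $(\kappa_0,a_0)\to(\kappa,a^\circ)$ as $n\to\infty$. For large $n$ and $0\le t\le T_0n$, the state at time $t$ is holomorphic in $v_0$ on the complex ball $\|v_0\|\le2e^{-\gamma n}$. Uniformly in this range, $|P_j(t)|\le e^{o(n)}$ and
$$
(v_t,\kappa_t,a_t)=\big(\operatorname{diag}(P_j(t))\,v_0,\ \kappa_0,\ \bar a(t)\big)+O\big(e^{o(n)}\|v_0\|^2\big).
$$

**Step 3: escape.** Just after the exit time, differences in the top mode expand exponentially. A volume estimate shows that few orbits can remain aligned. Lemma 6(2) carries all the others to a fixed angle.

**Step 4: recovery.** The growth of $\|w_t\|$ limits the total misalignment.

**Lemma 8 (Total misalignment).** Suppose that $\theta_s\le\pi/4$, $\kappa_s\ge1$ and $a_s\ge\underline a>0$. There are $\beta_0,c,C>0$, depending only on the data, $\kappa$ and $\underline a$, such that the following holds if $\beta\le\beta_0$ or $\Sigma=I$. For all $t\ge s$ we have $a_t\ge c$ and $\theta_t<\pi/2$, and
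$$
\sum_{t\ge s}(1-q_t)\asymp\sum_{t\ge s}\theta_t^2\le C .
$$

## 6 Illustration of the Delay

In Theorem 2, linear stability is lost when $\beta t\approx\log\frac{\kappa}{\kappa-2}$. The spike can come much later. Equation (1) can be written as
$$
T\log(\kappa-1)=-\int_0^T\log\left|1-\tfrac{\kappa}{\kappa-1}e^{-s}\right|\,ds .
$$
As $\kappa\downarrow2$, the right side tends to $-\int_0^2\log|1-x|\,dx/x=\pi^2/4$. Therefore
$$
T(\kappa)\sim\frac{\pi^2}{4(\kappa-2)} .
$$

The effective learning rate at the spike, $h_*=\kappa(1-e^{-T})$, solves $\int_0^{h_*}\frac{\log|1-h|}{\kappa-h}\,dh=0$. As $\kappa\to\infty$, it tends to $1+x\approx4.59$, where $x\log x=x+1$. For large $\kappa$, the loss thus keeps decreasing until the effective learning rate is more than twice the stability limit.

## 7 Conclusion

The delayed-spike mechanism of Gao et al. does not need whitening. In both regimes studied here, the threshold is $\kappa=2$, the spike time is explicit, and the loss increases by a fixed amount. We have not determined the exact height of the spike, the number of later spikes, or the effect of gradient noise.

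## Appendix A. Proofs of the Directional Lemmas

**Proof of Lemmas 1 and 5.** Expanding the square gives $\mathcal R=\frac12(1-2\alpha Nq+\alpha^2)$. This yields Lemma 1 and the update of $a_t$. Direct calculation gives
$$
1-q^2=\frac{w^\top\Sigma_*w}{w^\top\Sigma w},\qquad
\nabla q=\frac{\Sigma}{\|w\|_\Sigma}\left(\frac{\hat w}{N}-q\frac{w}{\|w\|_\Sigma}\right),\qquad
\langle\nabla q,\hat w\rangle=\frac{N(1-q^2)}{\|w\|_\Sigma}.
$$
The vector in parentheses has squared $\Sigma$-norm $1-q^2$, and $\nabla q\perp w$. Put $\lambda=\lambda_*\|\hat w\|^2/N^2$ and $g_t=\|w_t\|\nabla q(w_t)/\lambda$. The updates of $w_t$ and $\kappa_t$, and the estimates (2), follow.

The first identity gives $\nabla q(\mathbf e)=0$ and $\nabla^2q(\mathbf e)=-\lambda B$. Hence $g_t=-Bv_t+O(\|v_t\|^2)$, which yields (3). All square roots and denominators involved are nonzero at $v=0$, so the expressions extend holomorphically. ∎

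**Proof of Lemma 6(1).** Apply Taylor's formula along the segment from $w_t/\|w_t\|$ to $w_{t+1}/\|w_t\|$. It gives
$$
q_{t+1}\ge q_t+h_t\|g_t\|^2\left(\lambda-\tfrac12h_t\sup\|\nabla^2q\|\right).
$$
The supremum is always bounded, and it equals $\lambda(1+O(\theta_t))$ near alignment. In both cases the bracket is therefore bounded below by a positive constant. Since $q_t>0$, (2) gives $\|g_t\|^2\asymp1-q_t$. This proves the estimate for $q$.

In the first case, (2) also gives $\cos\theta_{t+1}\ge\cos\theta_t+(ch_t-Ch_t^2)\sin^2\theta_t$. In the second case, $\|I-h_tB\|\le1-ch_t$ on $\mathbf e^\perp$, and (3) gives $\|v_{t+1}\|\le\|v_t\|$. So the angle does not increase.

Finally, moving $a_t$ toward $q_t$ does not increase the risk. Increasing $q$ at the new scale $a_{t+1}\ge0$ does not increase it either. ∎

**Proof of Lemma 6(2).** Let $A_t=I-h_tB$ and $Q_t=\|A_tv_t\|/\|v_t\|$. By (3), $\|v_{t+1}\|/\|v_t\|=Q_t+O(\|v_t\|)$. Since $A_t$ is symmetric, $\|A_tv_t\|^2\le\|v_t\|\,\|A_t^2v_t\|$. Consequently, whenever $Q_t\ge1$,
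$$
Q_{t+1}\ge Q_t-C\|v_t\|-|h_{t+1}-h_t|. \tag{4}
$$

We show by induction that $Q_t\ge1+2\xi$ as long as $\|v_t\|\le r$. Suppose this holds on $[s,t)$. For small $r$, each of those steps multiplies $\|v\|$ by at least $1+\xi$. Hence
$$
\sum_{l=s}^t\|v_l\|\le Cr/\xi,\qquad t-s\le C\xi^{-1}\log(1/\|v_s\|).
$$
Next, $|a_{l+1}-a_l|\le(a_{l+1}-a_l)+2\beta(1-q_l)$, and
$$
a_t-a_s\le\min\{1-a_s,\ \beta(t-s)\}\le Cr/\xi .
$$
Together with (3), this bounds the total variation of $h$ on $[s,t]$ by $Cr/\xi$. Summing (4) gives $Q_t\ge1+3\xi-Cr/\xi$. The choice $r=c\xi^2$ closes the induction. Since $h_t\ge0$, the inequality $Q_t>1$ forces $h_t>2$. ∎

**Proof of Lemma 8.** Put $p_t=\langle w_t,\mathbf e\rangle$. As long as the scale is nonnegative, (2) gives
$$
p_{t+1}-p_t\ge ch_t\|w_t\|\sin^2\theta_t,\qquad\|w_{t+1}\|-\|w_t\|\le C_1h_t(p_{t+1}-p_t). \tag{5}
$$
In particular, $p_t\ge p_s>0$, so $\theta_t<\pi/2$. On this hemisphere $1+q$ is bounded below, so $1-q\asymp\theta^2$.

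We claim that $\|w_t\|\le C\|w_s\|$ during this period. While $\kappa_t>1/(2C_1)$, this holds because $\kappa_t\|w_t\|^2$ is constant. One step multiplies the norm by a bounded factor, so it also holds at the first time $s'\ge s$ with $\kappa_{s'}\le1/(2C_1)$. After $s'$, (5) gives $\|w_t\|-\|w_{s'}\|\le p_t/2\le\|w_t\|/2$. This proves the claim, and hence $\kappa_t\ge c$.

Suppose now that the scale is at least some $a'>0$ on $[s,t)$. Summing the first inequality of (5) gives
$$
\sum_{l=s}^{t-1}(1-q_l)\le C/a'. \tag{6}
$$
Also $a_{l+1}\ge a_l-\beta(1-q_l)$. Taking $a'=\underline a/2$, we obtain $a_t\ge\underline a-2C\beta/\underline a\ge\underline a/2$ for $\beta\le\beta_0$. By induction, (6) holds for all $t$.

If $\Sigma=I$, then $q_t=p_t/\|w_t\|\ge c$ as long as the scale is nonnegative. By induction, $a_t\ge\min(\underline a,c)$ for all $t\ge s$ and every $\beta$. So (6) applies again. ∎

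## Appendix B. Detailed Proof of the Linearization

We use the notation of Proposition 7. Add two indices $j=d,d+1$ with $b_j=0$, so that $m_j=P_j=1$. They account for the variables $\kappa_t$ and $a_t$.

### B.1 A Domain in Complex Time

For $\zeta=x+iy$ with $|y|<\pi$, define
$$
A(\zeta)=1-(1-a^\circ)e^{-\zeta},\qquad L_j(\zeta)=-\log\big(1-b_j\kappa A(\zeta)\big),\qquad\phi_j(\zeta)=-\operatorname{Re}\int_0^\zeta L_j .
$$
The logarithm is principal, and the path is a segment. Each $\phi_j$ is continuous and even in $y$. For $0<y<\pi$ we have $\operatorname{Im}A>0$. Hence, if $b_j>0$,
$$
\partial_x\phi_j=-\operatorname{Re}L_j,\qquad\partial_y\phi_j=\operatorname{Im}L_j\in(0,\pi). \tag{7}
$$

**Lemma 9.** There is a continuous $Y:[0,T_0]\to[0,\pi)$, vanishing only at the endpoints, such that $\phi_1(x+iY(x))=0$. Let
$$
\Omega=\{x+iy:\ 0\le x\le T_0,\ |y|\le Y(x)\}.
$$
Then, for every $j$,
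$$
\phi_j(\zeta)\le\phi_j(\zeta')\le0\qquad\text{if }\zeta\in\Omega,\ \zeta'\in\partial\Omega,\ \operatorname{Re}\zeta'\le\operatorname{Re}\zeta. \tag{8}
$$

*Proof.* On the real axis, $\phi_1$ vanishes at $0$ and $T_0$ and is negative between them. It extends continuously to $y=\pi$. There $\phi_1(i\pi)>0$ by (7), and
$$
\partial_x\phi_1=\log\big(\kappa-1+\kappa(1-a^\circ)e^{-x}\big)>0 .
$$
Strict monotonicity in $y$ now gives a unique continuous $Y$. It is smooth on $(0,T_0)$, with $Y'=\cot\arg L_1$. For $b_j>0$,
$$
\frac{d}{dx}\phi_j(x+iY(x))=\operatorname{Im}L_j\,\big(\cot\arg L_1-\cot\arg L_j\big).
$$
To find the sign, write
$$
L_j=\int_0^{b_j\kappa}\frac{dk}{1/A-k}.
$$
The point $1/A$ lies in the lower half-plane. So the argument of the integrand lies in $(0,\pi)$ and increases with $k$. The argument of the integral therefore increases with its upper limit, which gives $\arg L_j\le\arg L_1$.

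Thus $\phi_j$ is non-increasing along the upper boundary of $\Omega$, starting from $\phi_j(0)=0$. Together with (7) and evenness, this proves (8). For $b_j=0$ we have $\phi_j=0$. ∎

If $m_j$ has a real zero, call it $K_j$. It is positive because $\kappa_0a_0<1$. Put
$$
d_j(z)=\min\{1,\ \operatorname{dist}(z,K_j+\{1,2,\dots\})\},
$$
and put $d_j=1$ if there is no real zero.

**Lemma 10.** Each $P_j$ extends to an entire function with $P_j(z+1)=m_j(z)P_j(z)$. Uniformly for $z/n$ in compact subsets of $|\operatorname{Im}\zeta|<\pi$,
$$
|P_j(z)|=d_j(z)\,e^{n\phi_j(z/n)+o(n)}. \tag{9}
$$

*Proof.* Assume $b_j>0$. Let $k=b_j\kappa_0(1-a_0)$ and $\varrho=(b_j\kappa_0-1)/k$, so that $\varrho<1$ and $m_j(z)=ke^{-z/n}(1-\varrho e^{z/n})$. Take
$$
P_j(z)=k^ze^{-z(z-1)/(2n)}\prod_{l\ge1}\frac{1-\varrho e^{(z-l)/n}}{1-\varrho e^{-l/n}} .
$$
This satisfies the recursion and $P_j(0)=1$.

Put $\zeta=z/n$. The function $s\mapsto\log|1-\varrho e^{\zeta-s}|$ on $[0,\infty)$ decays exponentially and has at most one logarithmic singularity. It has at most two intervals of monotonicity, since the squared modulus is quadratic in $e^{-s}$. Compare its sum over $s=l/n$ with its integral, treating the nodes nearest the singularity separately. The sum equals $n$ times the integral, plus $\log d_j(z)+O(\log n)$. Hence $n^{-1}\log(|P_j(z)|/d_j(z))$ equals
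$$
\operatorname{Re}\left(\zeta\log k-\frac{\zeta^2}2\right)+\int_0^\infty\log\left|\frac{1-\varrho e^{\zeta-s}}{1-\varrho e^{-s}}\right|\,ds+o(1).
$$
The main term vanishes at $0$. In each half-strip it is the real part of a holomorphic function with derivative $\log m_j(n\zeta)$. It is continuous in $(\zeta,k,\varrho)$, so it converges locally uniformly to $\phi_j(\zeta)$. ∎

### B.2 Sequences Preserved by the Linear Recursions

Consider a sequence $(f_t)_{0\le t\le T_0n}$ that depends on $n$. Call it *tame* if, for every $\omega>0$, there is an open set $U\supset\Omega$ with the following property. For all large $n$, some holomorphic $F$ on $nU$ satisfies
$$
|F|\le e^{\omega n},\qquad|f_t-F(t)|\le e^{\omega n+n\phi_1(t/n)} .
$$
Tame sequences are bounded by $e^{o(n)}$, and they are closed under sums and products. Each $P_j$ is tame by (8) and (9).

**Lemma 11.** If $f$ is tame, then for every $j$ so is the solution of
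$$
\chi_{t+1}=m_j(t)\chi_t+f_t,\qquad\chi_0=0 .
$$

*Proof.* Take $\omega$, $U$ and $F$ from the definition. Extend $Y$ by zero. For a small $\delta>0$, choose a smooth $\tilde Y$ with $Y<\tilde Y<Y+\delta$, and let
$$
D=\{x+iy:\ -\delta<x<T_0+\delta,\ |y|<\tilde Y(x)\}.
$$
We take $\delta$ so small that $\overline D\subset U\cap\{|y|<\pi\}$. Choose an open $U'\supset\Omega$ with $\overline{U'}\subset D$.

Write $X\preceq X'$ if $X\le e^{\omega'n}X'$ for large $n$, where $\omega'\to0$ as $\omega,\delta\to0$. Polynomial factors in $n$ are absorbed by this notation. Abbreviate $m=m_j$, $P=P_j$, $K=K_j$ and
$$
W(z)=e^{n\phi_1(z/n)} .
$$
Then $W\preceq1$ on $nD$. If $m$ has no real zero, set $K=n^2$.

**Step 1: a bounded approximate solution.** Orient the boundary of $nD\cap\{\operatorname{Re}s<\sigma\}$ positively. Split it into its right vertical side $V_\sigma$ and its remaining upper and lower parts $\Gamma_\sigma^\pm$. Put $\psi(s)=F(s)/P(s+1)$ and $\tau(z)=\cot\pi(K-z)$. Define
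$$
I_\sigma(z)=\int_{V_\sigma}\psi(s)\big[\cot\pi(s-z)-\tau(z)\big]\,ds+\sum_\pm\int_{\Gamma_\sigma^\pm}\psi(s)\big[\mp i-\tau(z)\big]\,ds .
$$
This is $1$-periodic in $z$. The poles of $\psi$ are simple and lie in $K+\{0,1,\dots\}$. The first bracket cancels them, because
$$
\cot\pi(s-z)-\tau(z)=\frac{\sin\pi(K-s)}{\sin\pi(s-z)\,\sin\pi(K-z)}. \tag{10}
$$

The function $P(z)I_\sigma(z)$ is holomorphic for $\sigma<\operatorname{Re}z<\sigma+1$. Indeed, a pole of $\tau$ at $z\ge K+1$ is cancelled by $P(z)$. If the strip contains a pole with $z\le K$, then $\sigma<K$. In that case the coefficient of $\tau$ is a closed contour integral of a holomorphic function, so it vanishes.

Define the smooth function
$$
\tilde G(z)=\frac{P(z)}{2i}\,I_{\operatorname{Re}z-1/2}(z),\qquad z\in nU' .
$$
We claim that $|\tilde G|\preceq1$. First let $z$ be within distance $1$ of $nU'$, with $\frac14\le\operatorname{Re}z-\sigma\le\frac34$ and $\operatorname{dist}(z,K+\mathbb Z)\ge\frac1{10}$. Then $\tau(z)$ is bounded.

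- On $\Gamma_\sigma^\pm$, (8), (9) and uniform continuity of $\phi_j$ give $|P(z)\psi(s)|\preceq1$.
- On $V_\sigma$, put $\ell=(|\operatorname{Im}z|-|\operatorname{Im}s|)_+$. By (7) and (9), $|P(z)\psi(s)|\preceq e^{\pi\ell}/d_j(s+1)$. The modulus of (10) is at most $Cd_j(s+1)e^{-2\pi\ell}$.

Hence $|P(z)I_\sigma(z)|\preceq1$ for these $z$. For $z$ within $\frac1{10}$ of a point of $K+\mathbb Z$, fix $\sigma=\operatorname{Re}z-\frac12$ and apply the maximum principle on the disc of radius $\frac1{10}$ about that point. This proves the claim.

**Step 2: the errors.** For $\sigma<\sigma'$ and $z\notin K+\mathbb Z$, the residue theorem gives
$$
\begin{aligned}
I_{\sigma'}(z)-I_\sigma(z)={}&2i\sum_{\substack{s\in z+\mathbb Z\\ \sigma<\operatorname{Re}s<\sigma'}}\psi(s)\\
&-\sum_\pm\int_{\Gamma^\pm_{\sigma'}\setminus\Gamma^\pm_\sigma}\psi(s)\big[\cot\pi(s-z)\pm i\big]\,ds .
\end{aligned}\tag{11}
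$$
We use this with $\sigma$ and $\sigma'$ within distance $1$ of $\operatorname{Re}z$. On these arcs, $|P(z)\psi(s)|\preceq1$ and $|P(z+1)\psi(s)|\preceq1$. Moreover,
$$
|\cot\pi(s-z)\pm i|\le Ce^{-2\pi(|\operatorname{Im}s|-|\operatorname{Im}z|)}\preceq W(z).
$$
The last inequality holds because $\phi_1$ vanishes on $\partial\Omega$ and $|\partial_y\phi_1|\le\pi$.

Now apply (11) twice, with $\sigma=\operatorname{Re}z-\frac12$. Letting $\sigma'\downarrow\sigma$ bounds $\bar\partial\tilde G=P\,\partial_\sigma I_\sigma/(4i)$. Taking $\sigma'=\sigma+1$ picks up the single residue at $s=z$. We obtain
$$
|\bar\partial\tilde G(z)|\preceq W(z),\qquad|\tilde G(z+1)-m(z)\tilde G(z)-F(z)|\preceq W(z). \tag{12}
$$
Both bounds extend to $z\in K+\mathbb Z$ by continuity.

**Step 3: a holomorphic correction.** Set
$$
G(z)=\tilde G(z)-\frac{P_1(z)}{\pi}\iint_{nU'}\frac{\bar\partial\tilde G(s)}{P_1(s)\,(z-s)}\,d^2s .
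$$
By (9) and (12), $|\bar\partial\tilde G/P_1|\preceq1/d_1$, which is integrable. Since $1/(\pi z)$ is a fundamental solution of $\bar\partial$, the function $G$ is holomorphic away from the zeros of $P_1$.

The function $d_1$ is $1$-Lipschitz, so
$$
\frac{d_1(z)}{d_1(s)\,|z-s|}\le\frac1{|z-s|}+\frac1{d_1(s)} .
$$
The right side has integral $O(n^2)$ over $nU'$. By (9), $|G-\tilde G|\preceq W$. The singularities of $G$ are therefore removable, and $|G|\preceq1$ on $nU'$.

It follows that $\chi_t-G(t)$ satisfies the recursion with multiplier $m$ and a forcing $\tilde f$ such that $|\tilde f_t|\preceq W(t)$.

**Step 4: the remaining forcing.** If $b_j=1$, set $t^\sharp=0$. Otherwise let $t^\sharp$ be the first integer with $\kappa_0\bar a(t^\sharp)\ge2/(1+b_j)$. Then
$$
|m(t)|\le|m_1(t)|\quad(t\ge t^\sharp),\qquad m(t)\ge\max\left\{|m_1(t)|,\tfrac{1-b_j}{1+b_j}\right\}\quad(0\le t<t^\sharp).
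$$
Let $\hat\chi$ solve the recursion with forcing $\tilde f$ and $\hat\chi_{t^\sharp}=0$.

For $t>t^\sharp$,
$$
|\hat\chi_t|\le\sum_{s=t^\sharp}^{t-1}|\tilde f_s|\prod_{s<l<t}|m_1(l)|\preceq W(t).
$$
Here the product is at most $e^{o(n)}W(t)/W(s)$. This follows from Riemann sums after truncating $\log|m_1|$ from below.

For $t<t^\sharp$, we solve backward:
$$
|\hat\chi_t|\le\sum_{s=t}^{t^\sharp-1}\frac{|\tilde f_s|}{\prod_{l=t}^sm(l)}\preceq\max_{t\le s<t^\sharp}e^{n[\phi_1(s/n)-\phi_j(s/n)+\phi_j(t/n)]}\preceq W(t).
$$
The last step holds because $\phi_1-\phi_j$ is non-increasing on $[0,\lim t^\sharp/n]$.

Finally,
$$
\chi_t=G(t)-\big(G(0)+\hat\chi_0\big)P(t)+\hat\chi_t .
$$
The first two terms are holomorphic and $\preceq1$ on $nU'$, and the third is $\preceq W(t)$. Since $\omega$ and $\delta$ are arbitrarily small, $\chi$ is tame. ∎

### B.3 Proof of Proposition 7

Let $Z_t=\big(v_t,\ \kappa_t-\kappa_0,\ e^{t/n}(a_t-\bar a(t))\big)$. By Lemma 5,
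$$
Z_{t+1}=\operatorname{diag}(m_j(t))\,Z_t+\mathcal N(t/n,Z_t),\qquad Z_0=(v_0,0,0).
$$
Here $\mathcal N(\zeta,Z)=O(\|Z\|^2)$ is holomorphic, uniformly in $n$, for $\zeta$ near $\Omega$ and $\|Z\|\le c$. Its Taylor coefficients in $Z$ therefore define tame sequences.

Expand $Z_t$ in powers of $v_0$. The linear coefficients are the $P_j$. Each higher coefficient solves a recursion as in Lemma 11. Its forcing is a polynomial in the coefficients of lower degree and those of $\mathcal N$. By induction on the degree, every coefficient is tame, and so is bounded by $e^{o(n)}$.

Let $\hat Z_t$ be the Taylor polynomial of a fixed degree $p$. For $\|v_0\|\le2e^{-\gamma n}$, it differs from its linear part by at most $e^{o(n)}\|v_0\|^2$. It satisfies the recursion up to an error $e^{o(n)}\|v_0\|^{p+1}$.

The recursion has a Lipschitz constant $C\ge2$ on $\|Z\|\le c$. Choose $p$ with $(p-1)\gamma>T_0\log C$. For large $n$, induction on $t$ shows that $Z_t$ stays in this ball and that
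$$
\|Z_t-\hat Z_t\|\le C^{T_0n}e^{o(n)}\|v_0\|^{p+1}\le\|v_0\|^2 .
$$
This proves the estimate. Holomorphy follows because $Z_t$ is a composition of holomorphic maps. ∎

The convergent family $(\kappa_0,a_0)$ was arbitrary. All the estimates of this appendix are therefore uniform over parameter sets that shrink to $(\kappa,a^\circ)$.

## Appendix C. Detailed Proofs of the Main Theorems

### C.1 Proof of Theorem 2

Fix a small $s_0>0$, and let $n\to\infty$. The constants $c,C,c_i,C_i$ below do not depend on $s_0$. Put $t_a=\lceil n^{3/5}\rceil$ and $t_0=\lfloor s_0n\rfloor$.

**Alignment.** For $t\le t_0$, induction with Lemma 6(1) gives
$$
q_t\ge\underline q,\qquad ct/n\le a_t\le\sqrt\beta+\beta t,\qquad h_t\le h_{\rm s} .
$$
In particular, $\theta_t$ and $\mathcal R_t$ are non-increasing in this range. Since $\sum_{t<t_a}h_t^2=O(n^{-1/5})$, we have $\kappa_{t_a}=\kappa+o(1)$. Then $\sum_{t<t_a}h_t\ge cn^{1/5}$, so $\|v_{t_a}\|\le e^{-cn^{1/5}}$.

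From $t_a$ on, as long as $\|v_t\|\le n^{-2}$ and $t=O(n)$, (3) gives
$$
\kappa_t=\kappa+o(1),\qquad a_t=1-e^{-t/n}+o(1), \tag{13}
$$
uniformly over $\mathcal I_\beta$. Hence $\sum_{t<t_0}h_t\ge cs_0^2n$, and
$$
\|v_{t_0}\|\le e^{-\gamma n},\qquad\gamma=c_1s_0^2 .
$$

If $\kappa<2$, the second case of Lemma 6(1) applies at every later time. This proves part 1. From now on, $\kappa>2$.

**No early spike.** Apply Proposition 7 from time $t_0$, with $a^\circ=1-e^{-s_0}$. Below, $m_1$ and $P_1$ refer to this restarted clock. Put $t_1=t_0+\lfloor T_0n\rfloor$. By (1), $s_0+T_0\to T$ as $s_0\to0$. The proposition gives
$$
\|v_t\|\le e^{-\gamma n+o(n)}\qquad(t_0\le t\le t_1). \tag{14}
$$
On this interval, $(1-a_t)^2$ falls by at least $c\beta$ per step, while $1-q_t$ is exponentially small. By Lemma 1 the risk decreases. Taking $s_0$ small in terms of $\epsilon$ proves part 2(a).

**Two comparison estimates.** Both $q$ and $\nabla q$ are bounded and Lipschitz on $\{\|w\|\ge c\}$. Use the coordinates $(w,a/\sqrt\beta)$, and consider two orbits from $\mathcal I_\beta$ at a time $t<t_0$. Their increments differ by at most $C(\sqrt\beta+\beta t)\le\frac12$ times their distance. For $t\le t_0$, the $t$-step map is therefore injective on $\mathcal I_\beta$, and its inverse has Lipschitz constant at most $e^{C(\sqrt\beta\,t+\beta t^2)}$.

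For $t\ge t_a$, volumes in $(w,\alpha)$ and in $(v,\kappa,a)$ are comparable. So if $\mathcal B\subset\mathcal I_\beta$ has image $\mathcal B(t)$ in the latter coordinates, then
$$
\operatorname{vol}\mathcal B\le Ce^{C_3(\sqrt\beta\,t+\beta t^2)}\operatorname{vol}\mathcal B(t)\qquad(t_a\le t\le t_0). \tag{15}
$$

Next, take two orbits with $\|v_t\|\le n^{-2}$ on $[t_a,t'']$, where $t''=O(n)$. Let $\Delta_t$ be the difference of their states $(v_t,\kappa_t,a_t)$. Integrating the Jacobian of (3) along the segment between the states gives
$$
\Delta_{t+1}=\big(J_t+O(n^{-2})\big)\Delta_t,\qquad J_t=\operatorname{diag}(I-\tilde h_tB,\ 1,\ 1-\beta).
$$
Here $\tilde h_t\ge0$ is the mean effective learning rate on the segment. By (13), it equals $\kappa(1-e^{-t/n})+o(1)$. Since $\|J_t\|=\max(1,\tilde h_t-1)\ge1$, for $t_a\le t'\le t''$ we obtain
$$
\Delta_{t''}=\Big(\prod_{t'\le t<t''}J_t\Big)\Delta_{t'}+O(n^{-1})\,\|\Delta_{t'}\|\prod_{t'\le t<t''}\|J_t\|. \tag{16}
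$$

**The top multiplier is rarely tiny.** Let $\mathcal B_1$ be the set of initializations for which $|m_1(l)|<e^{-\gamma n/2}$ for some integer $l\in[0,T_0n]$. Fix $l$. Take two such orbits whose states at time $t_a$ differ only in $\kappa_{t_a}$, by an amount $\Delta$.

On $[t_a,t_0]$ we have $\|J_t\|=1$. By (16), the values of $\kappa_{t_0}$ differ by $(1+o(1))\Delta$, and those of $a_{t_0}$ differ by $o(|\Delta|)$. Since $\bar a(l)\ge a_{t_0}\ge cs_0$, the values of $m_1(l)$ differ by at least $cs_0|\Delta|$. Hence $|\Delta|\le Ce^{-\gamma n/2}/s_0$.

Fubini's theorem, a union bound over $l$, and (15) at time $t_a$ give
$$
\operatorname{vol}\mathcal B_1\le e^{-\gamma n/2+o(n)} .
$$
Outside $\mathcal B_1$ we have $d_1(t_1-t_0)\ge e^{-\gamma n/2}$, because $|m_1'|=O(1/n)$ on the positive axis. Since $\phi_1(T_0)=0$, (9) gives
$$
|P_1(t_1-t_0)|\ge e^{-\gamma n/2-o(n)}. \tag{17}
$$

**Few orbits remain aligned.** In a fixed neighborhood of $T$, the integrand of (1) is at least some $2c_0>0$. Put
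$$
C_2=(c_1+C_3+1)/c_0,\qquad t_2=t_1+\lfloor C_2s_0^2n\rfloor .
$$
For small $s_0$, the interval $[t_1/n,t_2/n]$ lies in that neighborhood. Let $\mathcal B_2$ be the set of initializations outside $\mathcal B_1$ for which $\|v_t\|\le n^{-2}$ throughout $[t_1,t_2]$.

Take two such orbits whose states at time $t_0$ differ only in the first coordinate of $v$, by an amount $\Delta$. By Cauchy's estimate, the remainder in Proposition 7 is $e^{-\gamma n+o(n)}$-Lipschitz on the ball of radius $e^{-\gamma n}$. In view of (17),
$$
\Delta_{t_1}=P_1(t_1-t_0)\,\Delta\,\big((1,0,\dots,0)+o(1)\big).
$$
On $[t_1,t_2]$, the first entry of $J_t$ has modulus $\|J_t\|\ge e^{c_0}$. So (16) gives
$$
C\ge\|\Delta_{t_2}\|\ge e^{c_0(t_2-t_1)-\gamma n}|\Delta| .
$$
By Fubini's theorem and (15) at time $t_0$,
$$
\operatorname{vol}\mathcal B_2\le e^{(c_1+C_3-c_0C_2)s_0^2n+o(n)}=e^{-s_0^2n+o(n)} .
$$
Since $\operatorname{vol}\mathcal I_\beta\asymp\beta$, the set $\mathcal B_1\cup\mathcal B_2$ has exponentially small relative volume.

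**Escape to a fixed angle.** Take an initialization outside $\mathcal B_1\cup\mathcal B_2$. Let $t'\in(t_1,t_2]$ be the first time in this interval with $\|v_{t'}\|>n^{-2}$. Let $s'$ be the last time before $t'$ with $\|v_{s'}\|\le e^{-3\gamma n/4}$. By (14), $s'\ge t_1$.

One step multiplies $\|v\|$ by a bounded factor, so $\|v_t\|\ge e^{-\gamma n}$ on $[s',t']$. On this interval $\|v\|$ grows by a factor of at least $e^{\gamma n/2}$, in at most $C_2s_0^2n$ steps. Hence some $s\in[s',t')$ satisfies
$$
\|v_{s+1}\|/\|v_s\|\ge e^{c_1/(2C_2)}\ge1+3\xi ,
$$
where $\xi\in(0,1]$ does not depend on $s_0$.

Let $r$ be given by Lemma 6(2) for this $\xi$. For small $s_0$ we have $\beta\log(1/\|v_s\|)\le\gamma\le r$. The lemma gives $\|v_{t_*}\|>r$ at a time $t_*\le s+C\gamma n/\xi$. Thus $t_1<t_*\le t_1+Cs_0^2n$. Taking $s_0$ small in terms of $\epsilon$ proves part 2(b), with $r$ independent of $\epsilon$. ∎

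### C.2 Proof of Theorem 3

Part 1 follows by induction from the second case of Lemma 6(1), with $\bar h=\kappa$.

For part 2, fix $t$ and let $\delta\to0$. By (3), $(\kappa_t,a_t)\to(\kappa,\bar a_t)$ and
$$
v_t/\delta\to u_t=\prod_{s<t}(I-\kappa\bar a_sB)\,u .
$$
By hypothesis, the top component of $u_t$ never vanishes. Since $|1-\kappa b|<\kappa-1$ for $0<b<1$, we have $\|u_{t+1}\|/\|u_t\|\to\kappa-1$ as $t\to\infty$.

Take $\xi=\min\{1,(\kappa-2)/4\}$, and the corresponding $r<\frac12$ from Lemma 6(2). That lemma applies at a large fixed time $t_1$, for all small $\delta$. So $\|v_t\|$ grows geometrically from $t_1$ until the first time $t_*$ at which it exceeds $r$. At that time $\|v_{t_*}\|\le Cr$ and $a_{t_*}\ge c$. Lemma 1 gives $\mathcal R_{t_*}-\mathcal R^*\ge cr^2$.

It remains to locate $t_*$. Constants may now also depend on $\beta$, $a_0$ and $u$. Geometric growth and (3) give
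$$
h_t=\kappa+O\big((1-\beta)^t+\|v_t\|^2\big)\qquad(t_1\le t<t_*).
$$
These errors have bounded sum, and $h_t>2$. Therefore
$$
\Pi_t=\prod_{t_1\le s<t}(h_s-1)\asymp(\kappa-1)^t .
$$
From $\|v_{t+1}\|\le(h_t-1)(1+C\|v_t\|)\|v_t\|$ we get $\|v_t\|\le C\delta\Pi_t$. This gives the lower bound on $t_*$. It also shows that $v_t\to0$ and $a_t\to1$ at $t=\lfloor t_*/2\rfloor$, so the risk there tends to $\mathcal R^*$.

Projecting (3) onto the top eigenspace and summing gives
$$
\|v_t\|/\Pi_t\ge c\delta-C\delta^2\sum_{t_1\le s<t}\Pi_s\ge c\delta-C\delta^2\Pi_t .
$$
Consider the time at which $\delta\Pi_t$ reaches a small constant. Either $t_*$ has already occurred, or $\|v_t\|\ge c$. In the latter case, geometric growth reaches $r$ in $O(1)$ further steps. This gives the upper bound on $t_*$. ∎

### C.3 Proof of Theorem 4

Apply Lemma 8 with $s=\lfloor Tn/2\rfloor$ in the setting of Theorem 2, and with $s=t_1$ in the setting of Theorem 3. Its hypotheses hold by (13) and (14) in the first case, and by the choice of $t_1$ in the second. In both cases $t_*-s\to\infty$. The lemma gives the bound on $\sum\theta_t^2$. It also gives $q_t\to1$, hence $a_t\to1$ and $\mathcal R_t\to\mathcal R^*$.

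For $t\ge s$, put $\hat a_t=1-(1-a_s)(1-\beta)^{t-s}$. Then
$$
\hat a_t-a_t=\beta\sum_{l=s}^{t-1}(1-\beta)^{t-1-l}(1-q_l)\ge0 ,
$$
so $\sum_{t\ge s}(\hat a_t-a_t)\le C$. Write
$$
\mathcal R_t-\mathcal R^*=\tfrac12N^2(1-\hat a_t)^2+E_t .
$$
By Lemma 1, $E_t\ge N^2a_t(1-q_t)\ge0$ and $\sum_{t\ge s}E_t\le C$. Since $\tan\theta_{t_*}>r$, we have $E_{t_*}\ge3H$ for a constant $H>0$.

Choose an integer $M\ge C/H$. Each of the windows $[t_*-M,t_*)$ and $(t_*,t_*+M]$ contains a time with $E_t\le H$. Call these times $t_-$ and $t_+$.

Over the two windows, $\frac12N^2(1-\hat a_t)^2$ varies by $o(1)$. In Theorem 2 this holds because $\beta M\to0$, and in Theorem 3 because $(1-\beta)^{t_*-M-s}\to0$. Hence $\mathcal R_{t_*}-\mathcal R_{t_\pm}\ge2H-o(1)\ge H$. ∎
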